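# Understanding Non-Contrastive Learning in Nonlinear Networks: An Implicit Log-Determinant Objective near Zero Loss under Small Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

BYOL and SimSiam learn from positive pairs alone, using updates that are in general not the gradient of any function. What do they optimize, and what keeps a deep encoder from collapsing? We answer both questions for continuous-time training with the squared loss, a trained linear predictor and small weight decay, assuming that the run without weight decay reaches zero loss with full-rank features. The encoder may be any smooth, o-minimally definable network of polynomial growth, such as a GELU transformer on finitely many views. We prove that training then descends, up to a vanishing error, the objective $\frac12|\theta|^2-\frac\rho2\log\det F(\theta)$ over augmentation-invariant encoders. Here $F$ is the feature correlation matrix and $\rho$ is an explicit ratio of hyperparameters. The features keep full rank forever, and the weights end up near the critical points of this objective. Where the invariant encoders form a nondegenerate manifold, the limiting dynamics is a Riemannian gradient flow, and the moving-average target changes only its metric. For SimSiam with an identity-initialized predictor, a small Gaussian last layer and a backbone spanning sufficiently many invariant features, we prove that the zero-loss assumption holds with high probability.

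## 1. Introduction

Self-supervised learning (SSL) trains an encoder to represent two augmented views of one input similarly. A constant encoder does this perfectly, so most methods add an opposing force, such as negative pairs or a penalty on the feature covariance. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) add neither. They place a predictor on one branch and stop the gradient through the other. BYOL also makes the target an exponential moving average (EMA) of the online network.

Tian, Chen & Ganguli (2021) asked why these methods avoid collapse, what they learn, and how their hyperparameters interact. Their main analysis treats a linear encoder with isotropic data, a symmetric predictor and a target proportional to the online network. Later results cover linear encoders with a prescribed predictor (Wang et al., 2021) and a shallow network on a specific data model (Wen & Li, 2022). Ponce et al. (2025) proved that the updates are in general not a gradient field.

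The closest nonlinear theory is that of Arbel et al. (2026). They find a Lyapunov function when the encoder is updated directly in $L^2$, the predictor is kept optimal and there is no EMA. Their guarantees do not apply to parametrized networks, whose tangent kernels are anisotropic and change during training. Other works connect the stop-gradient to decorrelation (Liu et al., 2022), variance regularization (Halvagal et al., 2023) and approximate conditional entropy maximization (Mikulasch & Zenke, 2026). To our knowledge, no objective has been proved to govern training for a general architecture.

In this paper we identify such an objective near zero loss and at small weight decay. For an encoder $f_\theta$ and positive pairs $(x_1,x_2)$, it is

$$
\min_\theta\ \ \frac12|\theta|^2-\frac\rho2\log\det\mathbb E\big[f_\theta(x_1)f_\theta(x_1)^\top\big]
\quad\text{subject to}\quad f_\theta(x_1)=f_\theta(x_2)\ \text{ a.s.}
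\tag{1}
$$

When all layers share one weight decay, $\rho=1/\alpha_p$, where $\alpha_p$ is the relative learning rate of the predictor. We keep the squared loss, linear predictor and continuous time of Tian et al. We drop the linear encoder and their three simplifying assumptions. In exchange, we take the weight decay small and assume that the run without it reaches zero loss with full-rank features. For smooth definable encoders of polynomial growth, we obtain the following.

**No collapse.** The features keep full rank for all time after an initial phase. Eventually the smallest eigenvalue of their correlation matrix exceeds a constant that does not depend on the initialization (Theorem 2).

**The learned representation.** The objective in Eqn. 1 decreases up to a vanishing error, and the weights end up near its critical points (Theorem 2). The constraint set may be singular, and the weights may move far from their initial values.

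**Alignment and balancing.** To first order in the weight decay, and on average over time, the predictor is an explicit increasing function of the feature correlation matrix. The balancing law of Tian et al. reappears as a stationarity condition of Eqn. 1 (Theorem 2, Proposition 1).

**EMA.** Where the constraint set is a nondegenerate manifold, the dynamics converges to a Riemannian gradient flow for Eqn. 1. The EMA rate enters only through the metric (Theorem 3).

Finally, we prove the zero-loss assumption for SimSiam started from an identity predictor and a small Gaussian last layer, when the backbone spans sufficiently many invariant features (Theorem 4).

Log-determinants have been used as *explicit* regularizers (Yu et al., 2020; Ozsoy et al., 2022; Demirel et al., 2026), and the last of these works relates them to layer balance. Here one arises without being added. The picture of a fast fit followed by a slow drift comes from Katzenberger (1991) and Li et al. (2022). Boursier et al. (2025) showed that for a true gradient flow with a nondegenerate manifold of minimizers, small weight decay produces norm minimization on that manifold. Our dynamics has no decreasing loss to confine it, and its drift contains a second term, which is the one that prevents collapse.

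## 2. Nonlinear model

Draw a data point $x$ and two conditionally independent views $x_1,x_2\sim p_{\rm aug}(\cdot|x)$. Let $\mathcal H$ be the space of square-integrable $\mathbb R^k$-valued functions of one view, with norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean and Frobenius norms.

An encoder is a smooth map $\theta\mapsto f_\theta$ from $\mathbb R^d$ to $\mathcal H$, with derivative $J_\theta:\mathbb R^d\to\mathcal H$. It has a *linear last layer* if $\theta=(W,\omega)$ and $f_\theta=Wh_\omega$, where the backbone $h_\omega$ is smooth in $\omega$ in the same sense. The predictor $W_p\in\mathbb R^{k\times k}$ is unconstrained, the target has weights $\theta_a$, and the loss is

$$
\mathcal L=\tfrac12\,\mathbb E\,\big|W_pf_\theta(x_1)-\mathrm{StopGrad}(f_{\theta_a}(x_2))\big|^2 .
$$

Let $\eta$ and $\eta_p$ be the weight decays of the encoder and predictor, and $\beta$ the EMA rate. Put $(\mathcal Tg)(x_1)=\mathbb E[g(x_2)\,|\,x_1]$. All proofs are in the Supplementary Material.

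**Lemma 1.** *With the residual $r=\mathcal Tf_{\theta_a}-W_pf_\theta$, the BYOL dynamics is*

$$
\dot\theta=J_\theta^*W_p^\top r-\eta\theta,\qquad
\dot W_p=\alpha_p\,\mathbb E[rf_\theta^\top]-\eta_pW_p,\qquad
\dot\theta_a=\beta(\theta-\theta_a).
\tag{2}
$$

SimSiam replaces the last equation by $\theta_a=\theta$. We denote this case by $\beta=\infty$.

We first record what happens when one ingredient is missing.

**Theorem 1 (Three ablations collapse).** *Let the encoder have a linear last layer, and let $\eta>0$ and $\eta_p\ge0$. Then $f_{\theta(t)}\to0$:*

*(a) on every trajectory of SimSiam without the stop-gradient;*

*(b) on every trajectory of SimSiam with $W_p$ fixed to $I$;*

*(c) on every bounded trajectory of BYOL or SimSiam with $\eta_p=0$.*

Parts (a) and (b) adapt the linear arguments of Tian et al. (2021) and Ponce et al. (2025). The theorem applies even to runs that start at zero loss with full-rank features. Such a start is therefore no protection by itself against weight decay.

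## 3. How stop-gradient and weight decay create an objective

Fix $\alpha_p>0$, $\beta\in(0,\infty]$ and $\rho>0$. We set $\eta_p=\rho\,\alpha_p\eta$ and let $\eta\to0$. Define

$$
F(\theta)=\mathbb E[f_\theta f_\theta^\top],\qquad
N(\theta)=\tfrac14\mathbb E|f_\theta(x_1)-f_\theta(x_2)|^2,\qquad
U(\theta)=\tfrac12|\theta|^2-\tfrac\rho2\log\det F(\theta).
$$

The function $U$ is defined on $\Omega=\{\theta:F(\theta)\succ0\}$. The invariant encoders of full rank form the set $\mathcal M=\{\theta\in\Omega:N(\theta)=0\}$, and Eqn. 1 minimizes $U$ on $\mathcal M$.

**Assumption 1 (Tame encoder).** *The norm $\|f_\theta\|$ grows at most polynomially in $|\theta|$. The functions $F$ and $N$ are definable in an o-minimal structure containing the exponential function.*

When there are finitely many views, this holds for every network built from affine maps, products, tanh, sigmoid, softplus, SiLU, GELU, softmax, and layer normalization with a positive stabilizing constant (Wilkie, 1999). It also holds for linear encoders on any distribution with finite second moments.

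**Assumption 2 (Zero-loss fit).** *The initial state does not depend on $\eta$. The solution of Eqn. 2 with $\eta=\eta_p=0$ converges to $(\theta,W_p,\theta_a)=(\theta_*,I,\theta_*)$ for some $\theta_*\in\mathcal M$.*

This is an interpolation assumption. The matrix $F(\theta_*)$ may be arbitrarily close to singular. The proof of Theorem 2 shows that the initial states satisfying the assumption form an open set, and Section 4 gives random initializations that lie in it.

Since $\mathcal M$ can be singular, we define critical points by a sequential Lagrange condition, as in constrained optimization (Andreani et al., 2011). Let $G_\eta=U+N/\eta$ and

$$
\mathcal C=\big\{\theta\in\mathcal M:\ \nabla G_{\eta_j}(\theta_j)\to0\ \text{ for some }\ \theta_j\to\theta,\ \eta_j\downarrow0\big\}.
$$

Call a point of $\mathcal M$ *regular* if, near that point, $\mathcal M$ is a smooth manifold with tangent spaces $\ker\nabla^2N$. This holds, for example, if there are finitely many views and $J_\theta$ is onto. At regular points, membership in $\mathcal C$ is the usual Lagrange condition (Proposition 1).

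### 3.1 Descent of the implicit objective

**Theorem 2 (Implicit objective and absence of collapse).** *Under Assumptions 1 and 2, there are $t_0,\eta_0,\lambda_0>0$ such that for $0<\eta<\eta_0$ the solution of Eqn. 2 exists for all time and has the following properties. Each $o(\cdot)$ refers to $\eta\to0$ and is uniform in time.*

*(a) For all $t\ge t_0$, $F(\theta(t))\succeq\lambda_0I$.*

*(b) There are times $t_\eta=o(1/\eta)$ with $\theta(t_\eta)\to\theta_*$ such that, whenever $t_\eta\le t\le t'$,*

$$
N(\theta(t))=o(\eta),\qquad U(\theta(t'))\le U(\theta(t))+o(1).
$$

*(c) The weights approach the critical set:*

$$
\limsup_{t\to\infty}\operatorname{dist}(\theta(t),\mathcal C)=o(1).
$$

*(d) There is $\lambda_*>0$, depending only on the encoder, the data and $\rho$, such that $F(\theta(t))\succeq\lambda_*I$ for all sufficiently large $t$.*

*(e) The predictor aligns with $F$:*

$$
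\limsup_{t\to\infty}\frac1t\int_{t_0}^t\big|W_p-I+\rho\eta F(\theta)^{-1}\big|^2\,dt'=o(\eta^2).
$$

The threshold $\eta_0$ depends on the initialization. This is unavoidable, since weight decay creates a basin of collapse even in the scalar model of Tian et al. The constant $\lambda_*$ does not depend on it. A nearly collapsed fit is therefore repaired, provided that $\eta$ is small enough.

**The mechanism.** The following sketch is made rigorous in Lemma 3. At zero loss the predictor is the identity, and weight decay pulls it slightly lower. Its equation comes to rest when $\mathbb E[rf^\top]\approx\rho\eta I$, so the residual acquires the component $\rho\eta F^{-1}f$. Backpropagating this component through the online branch gives

$$
\rho\eta\,J^*F^{-1}f=\tfrac{\rho\eta}{2}\,\nabla_\theta\log\det F
$$

for every architecture. Without the stop-gradient, the target branch would cancel this term to first order.

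**Implicit negative samples.** For independent views $x^{(1)},\dots,x^{(k)}$, expanding the determinants gives the classical identity

$$
\det F=\tfrac1{k!}\,\mathbb E\Big[\det\big(f(x^{(1)}),\dots,f(x^{(k)})\big)^2\Big].
$$

Thus Eqn. 1 rewards the volume spanned by the representations of unrelated inputs, although the loss never compares them.

### 3.2 The slow dynamics and the role of EMA

On the regular part of $\mathcal M$, define the Riemannian metric

$$
g_\theta(v,v)=|v|^2+\frac1\beta\min_{Z\in\mathbb R^{k\times k}}\|J_\theta v-Zf_\theta\|^2 .
\tag{3}
$$

**Theorem 3 (EMA changes only the metric).** *Under Assumptions 1 and 2, let $\bar\theta:[0,\tau_1]\to\mathcal M$ pass through regular points only and solve*

$$
\bar\theta'=-\operatorname{grad}_gU(\bar\theta),\qquad\bar\theta(0)=\theta_* .
$$

*Then $\theta(\tau/\eta)\to\bar\theta(\tau)$ as $\eta\to0$, uniformly on compact subsets of $(0,\tau_1]$.*

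For SimSiam the metric is Euclidean. For BYOL, the extra term in Eqn. 3 measures the part of a feature change that is not a linear recombination of the current features. A slow target therefore resists changes in the *span* of the features, and adds no resistance to rescaling or mixing within that span.

### 3.3 The critical points and the effects of hyperparameters

**Proposition 1 (Critical points).** *Under Assumption 1:*

*(a) Every local minimizer of $U$ on $\mathcal M$ lies in $\mathcal C$. A regular point lies in $\mathcal C$ if and only if $\nabla U$ is normal to $\mathcal M$ there.*

*(b) If the last layer $W$ is linear, then $WW^\top=\rho I$ on $\mathcal C$.*

*(c) Let $f(x)=Wx$, $X=\mathbb E[x_1x_2^\top]$ and $X'=\mathbb E[x_1x_1^\top]-X$. Let $\Pi_0$ be the orthogonal projection onto $\ker X'$. Then $W\in\mathcal C$ if and only if $WW^\top=\rho I$ and the row space of $W$ is spanned by eigenvectors of $\Pi_0X\Pi_0$ with positive eigenvalues.*

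For $\eta_p=\eta$, part (b) is the balancing law $WW^\top=\alpha_p^{-1}W_p^\top W_p$ of Tian et al. at $W_p=I$. Part (c) shows that in the linear model Eqn. 1 is principal component analysis inside the invariant subspace. The matrices $X$ and $X'$ need not commute.

| Ingredient | Role under Assumptions 1 and 2, as $\eta\to0$ |
|---|---|
| Positive pairs | Impose the constraint $N=0$ |
| Encoder weight decay $\eta$ | Contributes $\frac\eta2\lvert\theta\rvert^2$ |
| Predictor weight decay $\eta_p$, with stop-gradient | Contributes $-\frac{\eta_p}{2\alpha_p}\log\det F$ |
| Predictor learning rate $\alpha_p$ | Larger values weaken the log-determinant term |
| EMA rate $\beta$ | Changes the metric and leaves $U$ and $\mathcal C$ unchanged |

*Table 1. The place of each ingredient in the limiting problem.*

## 4. Reaching zero loss from a random initialization

We now verify Assumption 2 for SimSiam with a linear last layer, with all layers trained together. Define the backbone statistics

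$$
\Sigma(\omega)=\mathbb E[h_\omega(x_1)h_\omega(x_1)^\top],\qquad
\Sigma'(\omega)=\Sigma(\omega)-\mathbb E[h_\omega(x_1)h_\omega(x_2)^\top].
$$

Let $n$ and $n'$ be their ranks at the initial backbone $\omega_0$. Then $n-n'$ is the dimension of the space of invariant functions in the span of the backbone features.

**Theorem 4 (Random initialization).** *Suppose that $\Sigma'$ has constant rank near $\omega_0$ and that*

$$
\zeta:=\tfrac12\big(\sqrt n-\sqrt{n'}\big)-\sqrt k>0 .
$$

*Start SimSiam from $\omega_0$, $W_p=I$ and $W=\sigma W_0$, where $W_0$ has independent standard Gaussian entries. With probability at least $1-2e^{-\zeta^2/2}$, Assumption 2 holds for every sufficiently small $\sigma>0$.*

For example, take $n_0$ images with $v$ views each, and any smooth backbone whose $vn_0$ initial feature vectors are linearly independent. This requires width at least $vn_0$. The rank condition then holds, with $n=vn_0$ and $n'=(v-1)n_0$. If $n_0\ge64vk$, then $\zeta\ge\frac18\sqrt{n_0/v}$, so the failure probability is at most $2e^{-n_0/(128v)}$.

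Under Assumption 1, Theorem 2 now describes the run from this initialization for all small $\eta$, with a threshold that depends on $\sigma$ and $W_0$. The backbone barely moves during the initial fit. It is not held near $\omega_0$ during the later drift.

## 5. Discussion

**Summary.** Near zero loss and at small weight decay, BYOL and SimSiam with a linear predictor behave as constrained optimizers, for every smooth tame encoder. Positive pairs supply the constraint. Predictor weight decay, acting through the stop-gradient, supplies a log-determinant barrier against collapse.

**Limitations.** The thresholds on $\eta$ and $\sigma$ are not explicit, and the critical points reached need not be global minimizers. We prove Assumption 2 from a random initialization only for SimSiam. The results do not cover ReLU, the cosine loss, nonlinear predictors or stochastic updates.

**Beyond exact invariance.** The proof uses $N=o(\eta)$. If the encoder cannot make $N$ that small, the variation between views competes with weight decay in the predictor equation, and the resulting force need not be a gradient. That regime remains open.

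---

# Supplementary Material

## A. Proofs for Section 2

**Proof of Lemma 1.** Condition on $x_1$. The derivative of $\mathcal L$ in an encoder direction $v$ is then $-\langle r,W_pJ_\theta v\rangle$. Its derivative in a predictor direction $Z$ is $-\langle r,Zf_\theta\rangle$. Adding weight decay and the EMA equation gives Eqn. 2. ∎

The operator $\mathcal T$ is self-adjoint, and $\langle g,\mathcal Tg\rangle=\mathbb E\,\big|\mathbb E[g(x_1)\,|\,x]\big|^2$. Hence $L:=I-\mathcal T$ satisfies $0\preceq L\preceq I$, and

$$
N=\tfrac12\langle f,Lf\rangle,\qquad
\nabla N=J^*Lf,\qquad
\nabla U=\theta-\rho J^*F^{-1}f .
\tag{4}
$$

The matrix $\mathbb E[(Lf)f^\top]$ is positive semidefinite with trace $2N$. Therefore

$$
\|Lf\|^2\le2N,\qquad\big|\mathbb E[(Lf)f^\top]\big|\le2N .
\tag{5}
$$

For a linear last layer, Eqn. 2 gives

$$
(\dot W+\eta W)W^\top=W_p^\top\mathbb E[rf_\theta^\top]=\alpha_p^{-1}W_p^\top(\dot W_p+\eta_pW_p).
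$$

Adding the transpose yields the balancing identity of Tian et al., for any backbone:

$$
\frac d{dt}\big(WW^\top-\alpha_p^{-1}W_p^\top W_p\big)=-2\eta WW^\top+2\alpha_p^{-1}\eta_pW_p^\top W_p .
\tag{6}
$$

**Proof of Theorem 1.** In (a), the function $\mathcal L+\frac\eta2|\theta|^2+\frac{\eta_p}{2\alpha_p}|W_p|^2$ is nonincreasing, so $\theta$ stays bounded. Since $\mathcal L$ is a nonnegative quadratic form in $W$,

$$
\tfrac d{dt}|W|^2=-4\mathcal L-2\eta|W|^2 .
$$

Thus $W\to0$ while $h_\omega$ stays bounded.

In (b), $\dot\theta=-\nabla N-\eta\theta$, and the same argument applies with $N$ in place of $\mathcal L$.

In (c), the trace of Eqn. 6 and boundedness give $\int_0^\infty|W|^2dt<\infty$. Since $\dot W$ is bounded, $W\to0$. ∎

## B. Proofs for Section 3

### B.1 Near-critical values

Every sublevel set $\{\theta\in\Omega:U\le a\}$ is compact. Polynomial growth makes it bounded, and the bound $\det F\ge e^{-2a/\rho}$ makes it closed.

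We use four facts about o-minimal structures. The first three follow from the monotonicity, definable choice and $C^1$ cell decomposition theorems (van den Dries, 1998). The fourth is Kurdyka's (1998) inequality, in the concave form of Attouch et al. (2010).

- **(O1)** A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
- **(O2)** A definable family of nonempty sets admits a definable selection.
- **(O3)** For a definable map $\gamma(z,v)$ with $v\in\mathbb R$, there is an integer $m$ with the following property. For every $z$, the domain of $\gamma(z,\cdot)$ is a union of at most $m$ points and open intervals. On each of these intervals $\gamma(z,\cdot)$ is $C^1$ and has monotone coordinates.
- **(O4)** For every compact $K$ there are $\nu_0>0$ and a continuous, increasing, concave $\varphi$ on $[0,\nu_0)$, with $\varphi(0)=0$ and $C^1$ away from $0$, such that $\varphi'(N)|\nabla N|\ge1$ on $K\cap\{0<N<\nu_0\}$.

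Adding $2\sqrt t$ to $\varphi(t)$, we may assume that $\varphi'(t)\ge t^{-1/2}$. Concavity gives $t\varphi'(t)\le\varphi(t)$, so

$$
N\le\varphi(N)\,|\nabla N|\qquad\text{on }K\cap\{N<\nu_0\}.
\tag{7}
$$

The next lemma is a quantitative Sard estimate in the spirit of Yomdin (1983). What matters is its uniformity in $\eta$.

**Lemma 2 (Few near-critical values).** *There is an integer $m$ such that, for all $\eta,\delta,R>0$, the set*

$$
\Lambda(\eta,\delta,R)=\{G_\eta(\theta):\ \theta\in\Omega,\ |\theta|\le R,\ |\nabla G_\eta(\theta)|\le\delta\}
$$

*is a union of at most $m$ points and intervals, each of length at most $2dR\delta$. Moreover, $U$ takes at most $m$ values on $\mathcal C$.*

*Proof.* By (O2), choose a witness $\gamma(v)$ for each $v\in\Lambda(\eta,\delta,R)$, definably in $(\eta,\delta,R,v)$. Apply (O3). On each resulting interval, the coordinates of $\gamma$ are monotone and lie in $[-R,R]$, so $\int|\gamma'|\le2dR$. Differentiating $G_\eta(\gamma(v))=v$ gives $1\le\delta|\gamma'|$. Hence the interval has length at most $2dR\delta$.

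Now let $\theta\in\mathcal C$. The definable function

$$
\eta\mapsto\inf_{\theta'\in\Omega}\big(|\theta'-\theta|+|\nabla G_\eta(\theta')|\big)
$$

has lower limit $0$ at $0$, so by (O1) it tends to $0$. Thus there are $\theta_\eta\to\theta$ with $\nabla G_\eta(\theta_\eta)\to0$ along all $\eta\to0$. In particular $|\nabla N(\theta_\eta)|=O(\eta)$ and $N(\theta_\eta)\to0$. Eqn. 7 gives

$$
N(\theta_\eta)/\eta\to0,\qquad G_\eta(\theta_\eta)\to U(\theta).
\tag{8}
$$

Suppose that $m+1$ points of $\mathcal C$ have values of $U$ separated by at least $\Delta>0$. Take $R$ larger than their norms and $\delta<\Delta/(4dR)$. For small $\eta$, Eqn. 8 produces $m+1$ elements of $\Lambda(\eta,\delta,R)$ separated by more than $2dR\delta$. This contradicts the first claim. ∎

### B.2 Normal form and energy

Fix the compact set $K=\{U\le U(\theta_*)+1\}$, which contains a ball around $\theta_*$. In the dynamical estimates below, $f,J,F,N,U$ are evaluated at $\theta_a$ unless another argument is shown. The constants $c,C>0$ may change from line to line and do not depend on $\eta$ or on time.

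Introduce the coordinates $w=(u,Y)$ by

$$
\theta=\theta_a+u,\qquad W_p=I-\rho\eta F^{-1}-\sqrt{\alpha_p}\,Y .
$$

For SimSiam, $u=0$. Put

$$
V=N+\eta U=\eta G_\eta,\qquad q=N+|w|^2+\eta^2,\qquad Bw=Ju-\sqrt{\alpha_p}\,Yf .
$$

The adjoint of $B$ is $B^*g=\big(J^*g,\,-\sqrt{\alpha_p}\,\mathbb E[gf^\top]\big)$.

**Lemma 3 (Normal form).** *Uniformly for $\theta_a\in K$, $|w|\le1$ and $0\le\eta\le1$, BYOL satisfies*

$$
\dot\theta_a=\beta u,\qquad\dot w=-Aw-(\nabla V,0)+O(q),
\tag{9}
$$

*where $A=B^*B+\operatorname{diag}(\beta I,0)\succeq cI$. SimSiam satisfies*

$$
\dot\theta_a=-\nabla V+\sqrt{\alpha_p}\,J^*Yf+O(q),\qquad\dot Y=-\alpha_pYF+O(q).
\tag{10}
$$

*Proof.* Since $f_\theta=f+Ju+O(|u|^2)$,

$$
r=-Lf+\rho\eta F^{-1}f-Bw+O(q).
$$

By Eqn. 5, $\|r\|=O(\sqrt q)$. The differences $J_\theta-J$, $f_\theta-f$ and $W_p-I$ are also $O(\sqrt q)$. Using Eqn. 4,

$$
\dot\theta=J^*r-\eta\theta_a+O(q)=-\nabla V-J^*Bw+O(q).
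$$

For the predictor,

$$
\alpha_p^{-1}\dot W_p=\mathbb E[rf^\top]-\rho\eta I+O(q)=-\mathbb E[(Bw)f^\top]+O(q).
$$

Here $\rho\eta F^{-1}\mathbb E[ff^\top]$ cancels $\rho\eta I$, and $\mathbb E[(Lf)f^\top]=O(N)$ by Eqn. 5.

In both algorithms $|\dot\theta_a|=O(\sqrt q)$, so $\eta\frac d{dt}F^{-1}=O(q)$. Therefore

$$
\dot Y=\sqrt{\alpha_p}\,\mathbb E[(Bw)f^\top]+O(q).
$$

Setting $u=0$ gives Eqn. 10, and using $\dot u=\dot\theta-\beta u$ gives Eqn. 9.

Finally, $\langle w,Aw\rangle=\|Bw\|^2+\beta|u|^2$. This vanishes only if $u=0$ and $\operatorname{tr}(YFY^\top)=0$, that is, only if $w=0$. Compactness of $K$ gives $A\succeq cI$. ∎

For $H\in\{N,V\}$, write $s_H=|w|+|\nabla H|$. Put $q_V=q$ and $q_N=q+\eta$.

**Lemma 4 (Energy).** *In the region of Lemma 3, there are smooth functions $\mathcal E_H=H+Q_H$, for $H\in\{N,V\}$, such that*

$$
|Q_H|\le Cs_H^2,\qquad
\dot{\mathcal E}_H\le-cs_H^2+Cq_H^2,\qquad
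|\dot\theta_a|\le C(s_H+q_H),
\tag{11}
$$

*and*

$$
c\,(N+|w|^2)\le\mathcal E_N\le C_0\max(N,|w|^2).
\tag{12}
$$

*Proof.* Eqns. 9 and 10 remain valid with $\nabla H$ in place of $\nabla V$ and $q_H$ in place of $q$. The bound on $|\dot\theta_a|$ follows.

For BYOL, take $Q_H=\frac\beta2|w|^2+\gamma\langle u,\nabla H\rangle$ with a small constant $\gamma>0$. The cross term is a standard device for damped second-order systems (Haraux & Jendoubi, 1998; Bégout et al., 2015). The two terms $\pm\beta\langle u,\nabla H\rangle$ cancel in

$$
\tfrac d{dt}\big(H+\tfrac\beta2|w|^2\big)\le-c|w|^2+C|w|\,q_H .
$$

Since $\nabla^2H$ is bounded on $K$,

$$
\tfrac d{dt}\langle u,\nabla H\rangle\le-\tfrac12|\nabla H|^2+C|w|^2+Cq_H^2 .
$$

For small $\gamma$, these estimates and Young's inequality give Eqn. 11.

For SimSiam, take $Q_H=\Gamma|Y|^2$ with a large constant $\Gamma$, and combine

$$
\dot H\le-\tfrac12|\nabla H|^2+C|Y|^2+Cq_H^2,\qquad
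\tfrac d{dt}|Y|^2\le-c|Y|^2+Cq_H^2 .
$$

In both cases Eqn. 12 follows from $|\nabla N|^2\le CN$, after reducing $\gamma$ if necessary. It holds for all $w$ when $\theta_a\in K$. ∎

### B.3 Proof of Theorem 2

Put $\psi(t)=C_0\varphi(t/C_0)$. Call a state *near* if $\theta_a\in K$, $\mathcal E_N\le\delta_0$ and $\eta\le\delta_0$, where $\delta_0$ is a small constant. For a near state with $\mathcal E_N>0$, concavity and Eqn. 12 give

$$
\psi'(\mathcal E_N)\ge\varphi'\big(\max(N,|w|^2)\big)\ge1/s_N .
$$

The last step uses (O4) if the maximum is $N$, and $\varphi'(t)\ge t^{-1/2}$ otherwise. Consequently every near state satisfies

$$
\mathcal E_N\le\psi(\mathcal E_N)\,s_N .
\tag{13}
$$

It follows that $q_N\le C\psi(\delta_0)s_N+C\eta$. Fix $\delta_0$ small and then $M\ge1$ large. By Eqn. 11, every near state with $s_N>M\eta$ satisfies

$$
\dot{\mathcal E}_N\le-cs_N^2,\qquad
\tfrac d{dt}\psi(\mathcal E_N)\le-cs_N,\qquad
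|\dot\theta_a|\le Cs_N .
\tag{14}
$$

**Step 1: The fast phase.** Let $\epsilon>0$ be small enough that the closed $\epsilon$-ball around $\theta_*$ lies in $\{U\le U(\theta_*)+\frac12\}$. By Assumption 2, we can choose a time $t_0$ at which the run with $\eta=0$ has $|\theta_a-\theta_*|$ and $\mathcal E_N$ as small as we like. By continuous dependence on $\eta$, the same holds at $t_0$ for all small $\eta$.

Let $t_1$ be the first time from $t_0$ on at which $s_N\le M\eta$. Before $t_1$, and while the state is near, Eqn. 14 shows that $\mathcal E_N$ decreases and

$$
\int_{t_0}^ts_N\,dt'\le C\psi(\mathcal E_N(t_0)).
$$

This bounds both the displacement of $\theta_a$ and $\eta(t-t_0)$ by $C\psi(\mathcal E_N(t_0))$. For a suitable $t_0$ and all small $\eta$, the state therefore stays near, and

$$
t_1\le\epsilon/\eta,\qquad|\theta_a-\theta_*|+|w|\le\epsilon\quad\text{on }[t_0,t_1].
\tag{15}
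$$

The same estimate applies with $\eta=0$ to every state close enough to $(\theta_*,I,\theta_*)$. It gives $\int^\infty s_N\,dt<\infty$. Hence $\theta_a$ converges, and the nonincreasing function $\mathcal E_N$ tends to $0$ by Eqn. 13. With continuous dependence on the initial state, this proves that Assumption 2 is an open condition.

**Step 2: The state stays close to zero loss.** Consider a near state with $s_N\le M\eta$. Applying Eqn. 13 twice gives

$$
\mathcal E_N\le\mu_\eta:=M\eta\,\psi\big(M\eta\,\psi(\delta_0)\big)=o(\eta).
$$

In particular $\mathcal E_N(t_1)\le\mu_\eta$. By Eqn. 14, $\mathcal E_N$ decreases whenever it lies in $(\mu_\eta,\delta_0]$. Thus $\mathcal E_N\le\mu_\eta$ from $t_1$ onward, for as long as $\theta_a$ stays in $K$.

On this time interval $q=o(\eta)$ uniformly. Write $s=s_V$ and $e=\mathcal E_V/\eta$. Since $s^2\le Cq$, Lemma 4 yields

$$
e=U(\theta_a)+o(1),\qquad
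\eta\dot e\le-cs^2+o(\eta^2),\qquad
|\dot\theta_a|\le Cs+o(\eta).
\tag{16}
$$

We can therefore choose a positive $\delta=\delta(\eta)\to0$ such that

$$
s\ge\delta\eta\quad\Longrightarrow\quad\eta\dot e\le-cs^2\ \text{ and }\ |\dot\theta_a|\le Cs .
\tag{17}
$$

**Step 3: The errors do not accumulate.** If $\dot e\ge0$ at some time, then $s<\delta\eta$ by Eqn. 17. At that time

$$
|\nabla G_\eta(\theta_a)|\le\delta,\qquad|e-G_\eta(\theta_a)|\le C\delta^2\eta\le\delta .
$$

So $e$ lies within $\delta$ of $\Lambda(\eta,\delta,R)$, where $R$ bounds $|\theta|$ on $K$. By Lemma 2, all such values of $e$ lie in a set of measure at most $m(2dR+2)\delta$.

Take $t<t'$ in the interval of Step 2 with $e(t)<e(t')$. Every value between them is first reached at a time when $\dot e\ge0$. Hence

$$
e(t')\le e(t)+m(2dR+2)\delta=e(t)+o(1),
\tag{18}
$$

however large $t'-t$ is.

By Eqns. 15, 16 and 18, $U(\theta_a)\le U(\theta_*)+\frac12+o(1)$. So $\theta_a$ never leaves $K$. The solution is global, and Eqns. 16–18 hold on all of $[t_1,\infty)$.

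After $t_1$ we have $|u|^2=o(\eta)$. Therefore $N(\theta)\le C(N(\theta_a)+|u|^2)=o(\eta)$ and $U(\theta)=U(\theta_a)+o(1)$. Part (a) follows by fixing one $\epsilon$ and using Eqn. 15 and compactness of $K$. The error terms in Steps 2 and 3 do not depend on $\epsilon$. Letting $\epsilon\to0$ sufficiently slowly with $\eta$, and taking $t_\eta=t_1$, proves (b).

**Step 4: Approach to the critical set.** Fix $\ell>0$. There is $b>0$ such that, for all small $\eta$ and all $t\ge t_1$,

$$
\operatorname{dist}(\theta_a,\mathcal C)\ge\ell\quad\Longrightarrow\quad|\nabla G_\eta(\theta_a)|\ge b .
$$

Otherwise compactness of $K$ and $N=o(\eta)$ would produce a point of $\mathcal C$ at distance at least $\ell$ from $\mathcal C$.

Call an *excursion* a time interval that starts when this distance is at least $2\ell$ and ends when it first equals $\ell$. During an excursion $s\ge b\eta\ge\delta\eta$, so Eqn. 17 gives

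$$
\dot e\le-cbs\le-cb^2\eta .
$$

Since $e$ is bounded, each excursion ends. Since $\theta_a$ travels a distance of at least $\ell$, the value of $e$ drops by at least $\kappa:=cb\ell/C$.

For small $\eta$, Eqn. 18 lets $e$ rise by at most $\kappa/2$ between consecutive excursions. There are therefore finitely many, and eventually $\operatorname{dist}(\theta_a,\mathcal C)<2\ell$. Since $u=o(1)$, this proves (c).

**Step 5: Parts (d) and (e).** By Lemma 2, $\mathcal C$ lies in the compact set $\{U\le\max U(\mathcal C)\}$. This set depends only on the encoder, the data and $\rho$. Let $2\lambda_*>0$ be the minimum of $\lambda_{\min}(F)$ on it. Then (c) and continuity of $F$ give (d), after reducing $\eta_0$.

Integrating the middle estimate of Eqn. 16 gives

$$
\int_{t_1}^ts^2\,dt'\le C\eta+(t-t_1)\,o(\eta^2).
\tag{19}
$$

Since $W_p-I+\rho\eta F(\theta)^{-1}=-\sqrt{\alpha_p}\,Y+O(\eta|u|)$ has norm at most $Cs$, part (e) follows. ∎

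### B.4 Proof of Theorem 3

Let $\xi$ be a regular point and $\Pi_\xi$ the orthogonal projection onto $T_\xi\mathcal M$. We first show that

$$
|\Pi_\xi\nabla N(\theta')|\le o(1)\,|\nabla N(\theta')|\qquad\text{as }\theta'\to\xi .
\tag{20}
$$

Write $\theta'=\pi+v$, where $\pi$ is the nearest point of $\mathcal M$ and $v\perp T_\pi\mathcal M$. Then $\nabla N(\theta')=\nabla^2N(\pi)v+O(|v|^2)$. Regularity gives $|\nabla^2N(\pi)v|\ge c|v|$. Also $\Pi_\xi\nabla^2N(\pi)\to\Pi_\xi\nabla^2N(\xi)=0$. This proves Eqn. 20.

Use the slow time $\tau=\eta(t-t_\eta)$ and put $\xi_\eta(\tau)=\theta_a(t)$. By Eqns. 16 and 19, the functions $\xi_\eta'$, $w/\eta$ and $\nabla N(\xi_\eta)/\eta$ are bounded in $L^2[0,\tau_1]$. Along a subsequence, $\xi_\eta$ converges uniformly to a curve $\xi$ in $\mathcal M$ with $\xi(0)=\theta_*$, and

$$
\xi_\eta'\rightharpoonup\xi',\qquad
w/\eta\rightharpoonup\bar w=(\bar u,\bar Y),\qquad
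\nabla N(\xi_\eta)/\eta\rightharpoonup\nu .
$$

On the set of times when $\xi$ is regular, Eqn. 20, dominated convergence and the Cauchy–Schwarz inequality give $\Pi_\xi\nabla N(\xi_\eta)/\eta\to0$ in $L^1$. So $\nu\perp T_\xi\mathcal M$ at almost all such times.

Divide the normal form by $\eta$. The errors $q/\eta$ tend to $0$ uniformly. Also $w\to0$ uniformly, so $dw/d\tau\to0$ as a distribution. For SimSiam, Eqn. 10 gives $\bar Y=0$ and $\xi'=-\nabla U-\nu$. For BYOL, Eqn. 9 gives

$$
\xi'=\beta\bar u,\qquad
\mathbb E[(B\bar w)f^\top]=0,\qquad
\beta\bar u+J^*B\bar w=-\nabla U-\nu .
$$

Let $\Pi^\perp$ be the orthogonal projection of $\mathcal H$ onto the complement of $\{Zf:Z\in\mathbb R^{k\times k}\}$. The middle equation says that $B\bar w=\Pi^\perp J\bar u$. In both algorithms, therefore,

$$
\big(I+\beta^{-1}J^*\Pi^\perp J\big)\xi'=-\nabla U-\nu .
$$

Pairing with tangent vectors gives $\xi'=-\operatorname{grad}_gU$ while $\xi$ is regular.

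The regular points are open in $\mathcal M$, and this vector field is smooth on them. Uniqueness of solutions gives $\xi=\bar\theta$ on $[0,\tau_1]$, so the whole family converges. The theorem follows because $\eta t_\eta\to0$ and $u\to0$. ∎

### B.5 Proof of Proposition 1

(a) Suppose that $\theta$ minimizes $U$ on $\mathcal M$ within a closed ball around $\theta$ contained in $\Omega$. Let $\theta_\eta$ minimize $G_\eta+|\cdot-\theta|^2$ on that ball. The minimum is at most $U(\theta)$. Hence every limit point $\theta'$ of $\theta_\eta$ lies in $\mathcal M$ and satisfies $U(\theta')+|\theta'-\theta|^2\le U(\theta)$. So $\theta_\eta\to\theta$, and for small $\eta$ we have $\nabla G_\eta(\theta_\eta)=-2(\theta_\eta-\theta)\to0$.

If a regular point lies in $\mathcal C$, then $\nabla U$ is normal there by Eqn. 20. Conversely, if $\nabla U(\theta)$ is normal, it equals $-\nabla^2N(\theta)v$ for some $v$. Then $\nabla G_\eta(\theta+\eta v)\to0$.

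(b) By Eqn. 4,

$$
(\nabla_WG_\eta)W^\top=WW^\top-\rho I+\eta^{-1}\mathbb E[(Lf)f^\top].
$$

Evaluate this at the points $\theta_\eta$ of Eqn. 8, use Eqn. 5, and let $\eta\to0$.

(c) Here $N=\frac12\operatorname{tr}(WX'W^\top)$. So $\mathcal M$ is open in the linear space $\{W=W\Pi_0\}$, and all its points are regular. With $X_0=\Pi_0X\Pi_0$ we have $F=WX_0W^\top$ on $\mathcal M$, and the Lagrange condition reads $FW=\rho WX_0$.

This condition makes the row space invariant under $X_0$. The corresponding eigenvalues are positive because $F\succ0$, and (b) gives $WW^\top=\rho I$. Conversely, a matrix $W$ of the stated form lies in $\mathcal M$ and satisfies $WX_0=DW$ for some matrix $D$. Then $F=\rho D$, and the Lagrange condition holds. ∎

## C. Proofs for Section 4

**Proof of Theorem 4.** Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the ranges of $\Sigma(\omega_0)$ and $\Sigma'(\omega_0)$. Put

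$$
a=\lambda_{\min}(W_0\Pi W_0^\top),\qquad b=\|W_0\Pi'W_0^\top\|_{\rm op}.
$$

For a $k\times j$ standard Gaussian matrix, the largest singular value is less than $\sqrt j+\sqrt k+\zeta$ with probability at least $1-e^{-\zeta^2/2}$. If $j\ge k$, the smallest exceeds $\sqrt j-\sqrt k-\zeta$ with the same probability bound (Davidson & Szarek, 2001). By the choice of $\zeta$, we have $a>b$ with probability at least $1-2e^{-\zeta^2/2}$. Fix such a $W_0$ and put $\lambda=(a-b)/4$.

**Rescaling.** Set $\eta=\eta_p=0$ and write

$$
W=\sigma\hat W,\qquad W_p=I-\alpha_p\sigma^2Z,\qquad
\hat f=\hat Wh_\omega,\qquad\hat F=\hat W\Sigma\hat W^\top .
$$

The rescaled residual is $\hat r=r/\sigma=-L\hat f+\alpha_p\sigma^2Z\hat f$. Eqn. 2 becomes

$$
\begin{aligned}
\dot{\hat W}&=W_p^\top\mathbb E[\hat rh_\omega^\top]=W_p^\top\big(-\hat W\Sigma'+\alpha_p\sigma^2Z\hat W\Sigma\big),\\
\dot Z&=-\mathbb E[\hat r\hat f^\top]=\hat W\Sigma'\hat W^\top-\alpha_p\sigma^2Z\hat F,\\
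\dot\omega&=\sigma^2(\partial_\omega h_\omega)^*\hat W^\top W_p^\top\hat r .
\end{aligned}
\tag{21}
$$

Eqn. 6 gives the conservation law

$$
\hat W\hat W^\top=W_0W_0^\top-Z-Z^\top+\alpha_p\sigma^2Z^\top Z .
\tag{22}
$$

Let $[0,T)$ be the maximal interval on which

$$
\|Z\|_{\rm op}<b/2+\lambda,\qquad|\omega-\omega_0|<\sigma,\qquad|(\hat W-W_0)(I-\Pi)|<\sigma .
\tag{23}
$$

We show that all three bounds improve strictly when $\sigma$ is small. The constants below do not depend on $\sigma$ or $T$.

**The features have full rank.** By Eqn. 22, $\hat W$ is bounded on $[0,T)$, and

$$
\hat W\Pi\hat W^\top\succeq W_0\Pi W_0^\top-(b+2\lambda+C\sigma)I\succeq\lambda I .
$$

Since $\Sigma(\omega)\succeq c\Pi-C\sigma I$, we get $\hat F\succeq cI$.

**The invariance error decays.** Let $y^2=\langle\hat f,L\hat f\rangle=\operatorname{tr}(\hat W\Sigma'\hat W^\top)$, with $y\ge0$. Then $\|\hat r\|\le y+C\sigma^2|Z|$. Constant rank keeps the nonzero eigenvalues of $\Sigma'$ away from zero near $\omega_0$, so $cy\le|\hat W\Sigma'|\le Cy$. By Eqn. 21,

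$$
\tfrac12\tfrac d{dt}y^2=\langle\hat W\Sigma',\dot{\hat W}\rangle+\langle L\hat f,\hat W(\partial_\omega h_\omega)\dot\omega\rangle\le-cy^2+C\sigma^2y|Z| .
$$

Consequently

$$
y(t)\le Ce^{-ct}+C\sigma^2\int_0^te^{-c(t-t')}|Z(t')|\,dt'\le C(e^{-ct}+\sigma^2).
\tag{24}
$$

**The predictor stays close to the identity.** Because $\hat F\succeq cI$, variation of constants in the equation for $Z$ gives, for $0\le t_*\le t<T$,

$$
\|Z(t)\|_{\rm op}\le\|Z(t_*)\|_{\rm op}+\int_{t_*}^te^{-c\sigma^2(t-t')}y(t')^2\,dt' .
\tag{25}
$$

By Eqn. 24, the integral is at most $C(e^{-ct_*}+\sigma^2)$. Fix $t_*$ so that $Ce^{-ct_*}\le\lambda/4$.

The system in Eqn. 21 is smooth in $\sigma$, including at $\sigma=0$. On $[0,t_*]$ its solution therefore converges, as $\sigma\to0$, to

$$
\hat W(t)=W_0e^{-\Sigma'(\omega_0)t},\qquad
Z(t)=\tfrac12W_0\big(I-e^{-2\Sigma'(\omega_0)t}\big)W_0^\top .
$$

This limit has $\|Z\|_{\rm op}\le b/2$. Hence $\|Z\|_{\rm op}\le b/2+\lambda/2$ on all of $[0,T)$ for small $\sigma$.

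**The total motion is finite.** For $t<T$, let $I_1=\int_0^ty\,dt'$ and $I_2=\sigma^2\int_0^t|Z|\,dt'$. The first bound in Eqn. 24 gives $I_1\le C+CI_2$. Eqn. 25 with $t_*=0$, followed by the second bound in Eqn. 24, gives

$$
I_2\le C\int_0^ty^2\,dt'\le C+C\sigma^2I_1 .
$$

So $I_1,I_2\le C$ for small $\sigma$, and $\int_0^T\|\hat r\|\,dt\le C$. It follows that $|\omega-\omega_0|\le C\sigma^2$.

Since $(I-\Pi)h_{\omega_0}=0$, we have $\|(I-\Pi)h_\omega\|\le C\sigma^2$. The first line of Eqn. 21 then gives $|(\hat W-W_0)(I-\Pi)|\le C\sigma^2$.

All the bounds in Eqn. 23 have improved, so $T=\infty$. Every velocity in Eqn. 21 is bounded by $C\|\hat r\|$, so the solution converges. The functions $y$ and $|Z|$ are integrable, so their limits are zero. The limit therefore has $W_p=I$, $N=0$ and $F\succeq c\sigma^2I$, which is Assumption 2. ∎
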